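# AdAUC Revisited: A Short Convergence Proof for Adversarial AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdAUC (Hou et al., 2022) trains a robust ranking model by running stochastic gradient descent-ascent on approximate adversarial examples. Its convergence theorem was derived from seven technical lemmas, which establish smoothness of the primal function and then unroll a tracking recursion. We give a short proof that needs neither step. It applies the descent inequality at the new iterate, and it bounds the dual error in a single norm over the whole trajectory. We recover the published bound with its constants, and without the bounded-gradient assumption. The proof also clarifies the hypothesis $\kappa\le 7/6$ on the condition number. The AUC objective never satisfies it, and we prove the bound for this objective with the hypothesis removed. For a general objective with $\kappa\le7/6$, we prove the bound under a concavity property that the original proof uses implicitly, and we show that it can fail without that property.

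## 1. Introduction

AUC is a standard performance measure for long-tail data, but its pairwise form makes adversarial training expensive. Hou et al. (2022) overcome this with an instance-wise objective in three variables: the model $w$, a dual scalar $\alpha$, and the adversarial inputs. Their main result (Theorem 2 there, inequality (6) below) bounds the average squared gradient of the primal function $\Phi$ by an $O(1/T)$ term and three residuals.

Their proof follows the usual route for two-timescale methods. It shows that the maximizers are Lipschitz, deduces that $\Phi$ is smooth, derives a descent recursion and a tracking recursion, and combines them through double geometric sums. This raises a question:

*How much of this machinery does the guarantee need?*

Little of it is needed. A maximum of smooth functions has a quadratic lower model at every point. At the **new** iterate, this model is already a descent inequality, so $\Phi$ need not be smooth. The dual iterate can be compared with the maximizer of the **clean** objective, at a price that the published bound already pays. What remains is two inequalities between norms of sequences. Our contributions are as follows.

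First, we prove a bound for every condition number $\kappa\ge1$ from three short lemmas. The only outside result used, beyond elementary analysis, is Danskin's formula.

Second, we deduce the published inequality in both settings in which it can be meant. One is the AUC objective, where we show that $\kappa\ge2$ always holds and remove the restriction $\kappa\le7/6$. The other is a general objective with $\kappa\le7/6$ whose adversarial risk is strongly concave in $\alpha$, as the original Lemma 3 takes for granted. In the second setting, one of the three residuals disappears.

Finally, we show by an example that the published inequality is false for general objectives without this concavity. Our bound still holds there, and it is tight up to a factor of two on the example.

## 2. Related Work

### 2.1 AUC Optimization

Ying et al. (2016) write the square-loss AUC risk as an instance-wise saddle point problem, and Liu et al. (2020) carry this over to deep networks. Hou et al. (2022) add adversarial perturbations. Later work considers loss-agnostic attacks (Z. Yang et al., 2023) and distributional robustness (Dai et al., 2023). We know of no other proof of the theorem studied here.

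### 2.2 Adversarial Training and Min-Max Optimization

Sinha et al. (2018) and Wang et al. (2019) analyze adversarial training under a strongly concave inner problem. Our estimates on the attack are theirs. The template for the outer problem is due to Lin et al. (2020), who later streamlined it (Lin et al., 2024). Chen et al. (2021) and J. Yang et al. (2022) use weighted potential functions instead. All of these outer analyses rest on smoothness of $\Phi$. That property can fail here, because maximizing over the inputs can create several local maxima in $\alpha$.

Our tools also have precedents. Ostrovskii et al. (2021) freeze a variable that ranges over a small set, and measure stationarity through the Moreau envelope. The lower model of a max-function is standard (Boţ & Böhm, 2023), and evaluating it at the new iterate is customary for proximal methods. Keeping the negative squared step in a descent inequality is a device of Z. Li et al. (2021). Closing a loop of sequence norms is the small-gain method, used in optimization by Nedić et al. (2017) and J. Li et al. (2024). Our contribution is to combine these tools so that the smoothness theory of $\Phi$ and the unrolled recursion both drop out.

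## 3. Preliminaries

### 3.1 AUC Optimization Problem

Consider $n$ examples $(x_i^0,y_i)$ with $x_i^0\in\mathbb R^d$, of which a fraction $p\in(0,1)$ is positive. Let $h=h_\theta(x)\in[0,1]$ be the score and let $w=(\theta,a,b)$. The *AdAUC objective* is

$$
f_i(w,\alpha,x)=-p(1-p)\alpha^2-\gamma\|x\|^2+
\begin{cases}
(1-p)\big[(h-a)^2-2(1+\alpha)h\big], & y_i=1,\\
p\big[(h-b)^2+2(1+\alpha)h\big], & y_i=0,
\end{cases}
\tag{1}
$$

with dual domain $\Omega_\alpha=[-1,1]$. Unless (1) is specified, the $f_i$ below are arbitrary $C^1$ functions, and $\Omega_\alpha$ is a compact interval of length $D>0$.

### 3.2 Adversarial Training Framework

Let $\mathcal X_i=\{x:\|x-x_i^0\|_\infty\le\epsilon\}$, and let $\Delta=4d\epsilon^2$ be its squared Euclidean diameter. Hou et al. describe $\Delta$ as a diameter, but their Lemma 7 uses it to bound squared distances.

Let $A$ be either $\Omega_\alpha$ or $\mathbb R$, and let $\Pi$ be the projection onto $A$. This covers both the projected and the unprojected algorithm. For $X=(x_1,\dots,x_n)\in\prod_i\mathcal X_i$, define

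$$
F(w,\alpha,X)=\frac1n\sum_{i=1}^n f_i(w,\alpha,x_i),\qquad
\mathcal L(w,\alpha)=\max_X F(w,\alpha,X),\qquad
\Phi(w)=\max_{\alpha\in A}\mathcal L(w,\alpha).
$$

Under the assumptions below, $f_i(w,\alpha,\cdot)$ has a unique maximizer $x_i^*(w,\alpha)$ on $\mathcal X_i$. Danskin's theorem (1967) states that the maximum of a $C^1$ function over a fixed compact set is differentiable in the remaining variables wherever the maximizer is unique, with gradient equal to the partial gradient at that maximizer. Thus

$$
\nabla\mathcal L(w,\alpha)=\frac1n\sum_{i=1}^n\nabla_{(w,\alpha)}f_i\big(w,\alpha,x_i^*(w,\alpha)\big).\tag{2}
$$

Fix a measurable maximizer $\alpha^*(w)$ of $\mathcal L(w,\cdot)$. As in Hou et al., we define $\nabla\Phi(w):=\nabla_w\mathcal L(w,\alpha^*(w))$. This is the gradient of $\Phi$ wherever the gradient exists.

## 4. Methodology

### 4.1 Training Strategy

Start from a deterministic pair $(w_0,\alpha_0)$ with $\alpha_0\in\Omega_\alpha$, and suppose that $\Delta_\Phi=\Phi(w_0)-\inf\Phi$ is finite. Step $t$ draws a mini-batch of size $M$ and attacks each of its examples, producing points $\hat x_i\in\mathcal X_i$.

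Let $\hat g_t=(\hat g_t^w,\hat g_t^\alpha)$ be the batch average of $\nabla_{(w,\alpha)}f_i(w_t,\alpha_t,\hat x_i)$. Let $g_t$ be the same average with $x_i^*(w_t,\alpha_t)$ in place of $\hat x_i$. The update is

$$
w_{t+1}=w_t-\eta_w\hat g_t^w,\qquad \alpha_{t+1}=\Pi(\alpha_t+\eta_\alpha\hat g_t^\alpha).\tag{3}
$$

As in the original analysis, each attack is $\delta$-approximate:

$$
\max_{x\in\mathcal X_i}\big\langle x-\hat x_i,\nabla_xf_i(w_t,\alpha_t,\hat x_i)\big\rangle\le\delta.\tag{4}
$$

### 4.2 Convergence Analysis

**Assumption 1.** For $\alpha\in A$ and $x\in\mathcal X_i$, each of $\nabla_wf_i$ and $\partial_\alpha f_i$ is $L$-Lipschitz in each of $w,\alpha,x$, and $\nabla_xf_i$ is $L$-Lipschitz in each of $w,\alpha$.

**Remark 1.** Assumption 1 of Hou et al. lists six of these eight conditions. The other two, which couple $w$ and $\alpha$, are used in their appendix and included there in $L$. For objective (1) they follow from the six, by Proposition 1 below.

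**Assumption 2.** Each $f_i$ is $\mu$-strongly concave in $\alpha\in A$ and, separately, in $x\in\mathcal X_i$. For all $w$ and $X$, the maximizer of $F(w,\cdot,X)$ over $A$ lies in $\Omega_\alpha$.

**Remark 2.** These are their Remark 1 and Assumption 3, with one modulus $\mu$ for both variables, as in their proof. We write $\kappa=L/\mu$, so that $\kappa\ge1$.

**Assumption 3.** Conditionally on the past, $g_t$ has mean $\nabla\mathcal L(w_t,\alpha_t)$, and each of its two blocks has variance at most $\sigma^2/M$.

**Remark 3.** This is their Assumption 4, in the mini-batch form of their Lemma 5. Their Assumption 2, that gradients are bounded, is not needed.

**Proposition 1.** *For objective (1), the two Lipschitz conditions coupling $w$ and $\alpha$ follow from the $L$-Lipschitz continuity of $\nabla_wf_i$ in $w$. The condition on maximizers in Assumption 2 holds automatically. Moreover, Assumptions 1 and 2 force $\kappa\ge1/\min\{p,1-p\}\ge2$.*

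**Theorem 1.** *Let Assumptions 1–3 hold, and run (3)–(4) with $\eta_\alpha=1/L$ and $0<\eta_w\le 1/(16(\kappa+1)^2L)$.*

*(i) For every $\kappa\ge1$ and $T\ge0$,*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla\Phi(w_t)\|^2\le
\frac{5\Delta_\Phi/\eta_w+13\kappa L^2D^2}{T+1}+\frac{26\kappa\sigma^2}{M}+24\kappa^4L\delta+2(\kappa+1)^2L^2\Delta.\tag{5}
$$

*(ii) If $\kappa\le7/6$ and $\mathcal L(w,\cdot)$ is $\mu$-strongly concave on $A$ for every $w$, then (5) holds without its last term.*

**Corollary 1** (Theorem 2 of Hou et al.). *Let Assumptions 1–3 hold, and take $\eta_\alpha=1/L$ and $\eta_w=1/(16(\kappa+1)^2L)$. Suppose that $f_i$ is the AdAUC objective, or more generally that $\kappa\ge2$, or that the hypotheses of Theorem 1(ii) hold. Then*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla\Phi(w_t)\|^2\le
\frac{360\kappa^2L\Delta_\Phi+13\kappa L^2D^2}{T+1}+\frac{26\kappa\sigma^2}{M}+h_\delta+h_\Delta,\tag{6}
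$$

*where*

$$
h_\delta=\frac{1024}{253}\Big(\frac{3\kappa L\delta}{1024}+6\kappa^4L\delta+\frac{L\delta}8+L^2\sqrt{\delta/\mu}\Big),\qquad
h_\Delta=\frac{384}{253}\kappa^4L^2\Delta .
$$

**Remark 4.** Hou et al. state the step sizes only up to order. Their explicit constants come from the values above. In part (i), a smaller $\eta_\alpha$ is covered by enlarging $L$ to $1/\eta_\alpha$.

**Remark 5.** By Proposition 1, the original hypothesis $\kappa\le7/6$ is vacuous for objective (1). We do not rely on this, since Corollary 1 proves (6) for that objective at every $\kappa$. The original proof can also be read as a statement about general $f_i$. Its Lemma 3 then passes from strong concavity of $f_i$ in $\alpha$ to strong concavity of $\mathcal L(w,\cdot)$, although a maximum of concave functions need not be concave. Part (ii) covers this reading with the missing hypothesis made explicit.

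## 5. An Example

We show that, for general $f_i$, the concavity hypothesis cannot be dropped from (6) in the range $\kappa\le7/6$. Take $n=M=d=1$, $\mathcal X_1=[-\frac12,\frac12]$, $A=\Omega_\alpha=[-1,1]$, and

$$
f(w,\alpha,x)=-\tfrac37(\alpha^2+x^2)+\alpha x+\tfrac17x+3\sin(w/3)\big(\alpha+x+\tfrac{13}{12}\big).
$$

Since $|\partial_w^2f|\le 31/36$, Assumptions 1–3 hold with $L=1$, $\mu=6/7$ and $\sigma=0$. Hence $\kappa=7/6$ and $\Delta=1$. Both $f$ and its gradient are bounded. We use exact attacks, so $\delta=0$.

**The iterates.** Start at $(w_0,\alpha_0)=(0,-\frac7{12})$. At $x=-\frac12$ we have $\partial_xf=-\frac1{84}<0$, so $x^*=-\frac12$ by concavity. At this point $\partial_wf=\partial_\alpha f=0$. The iterates therefore never move, whatever the step sizes.

**The gradient.** At $w=0$, maximizing over $\alpha$ gives $\alpha=\frac76x$ and the value $\frac{13}{84}x^2+\frac17x$. The unique joint maximizer is thus $(\alpha,x)=(\frac7{12},\frac12)$, and $\Phi'(0)=\frac{13}6$.

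For every $T$, the left side of (6) equals $169/36>4.69$. The right side tends to $h_\Delta<2.82$, so (6) fails. Since $169/36=(\kappa+1)^2L^2\Delta$, the last term of (5) is tight here up to a factor of two.

## 6. Conclusion

The convergence guarantee of AdAUC follows from a descent inequality at the new iterate and one norm bound on the dual error. The argument requires no smoothness of the primal function, no bounded gradients and no weighted potential. It gives the published bound for the AUC objective at every condition number, and it identifies the additional hypothesis needed for general objectives when $\kappa\le 7/6$.

## A. Proofs of Main Results

### A.1 Proof of Proposition 1

Put $c_i=1-p$ for a positive example and $c_i=p$ for a negative one. Then $\nabla_wf_i$ has the coordinate $-2c_i(h-a)$ or $-2c_i(h-b)$, respectively. Varying $a$ or $b$ shows that $2c_i\le L$, and varying $\theta$ shows that $2c_i\|\nabla_\theta h\|\le L$.

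The only term of (1) that couples $w$ and $\alpha$ is $\mp2c_i\alpha h$, so both coupling conditions follow. Since $\partial_\alpha^2f_i=-2p(1-p)$, we have

$$
\kappa\ge\frac{2\max\{p,1-p\}}{2p(1-p)}=\frac1{\min\{p,1-p\}}.
$$

Finally, $\partial_\alpha F=2p(1-p)(\bar h_--\bar h_+-\alpha)$, where $\bar h_\pm\in[0,1]$ are the mean scores of the two classes. Its zero lies in $[-1,1]$. ∎

### A.2 Proof of Technical Lemmas

Dividing every $f_i$ by $L$ and multiplying both step sizes by $L$ preserves the iterates and divides both sides of (5) by $L^2$. We may therefore assume that $L=1$. Write

$$
\eta=\eta_w,\quad G=\nabla\Phi,\quad v_t=\hat g_t^w,\quad q=1-1/\kappa,\quad s=\sigma/\sqrt M,\quad \tau=\sqrt{\kappa\delta}.
$$

Both parts of Theorem 1 are proved at once, using a reference function $\Psi$ and two constants.

| Part | $\Psi(w,\alpha)$ | $\lambda$ | $r$ |
|---|---|---|---|
| (i) | the clean objective $F(w,\alpha,(x_1^0,\dots,x_n^0))$ | $1$ | $\sqrt\Delta/2$ |
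| (ii) | $\mathcal L(w,\alpha)$ | $1+\kappa$ | $0$ |

In both parts $\Psi(w,\cdot)$ is $\mu$-strongly concave. Let $\bar\alpha(w)$ be its maximizer on $A$. It maximizes $F(w,\cdot,X)$ for some $X$, so it lies in $\Omega_\alpha$. Put

$$
P(w,\alpha)=\alpha+\partial_\alpha\Psi(w,\alpha),\qquad \Lambda=1+\kappa\lambda.
$$

The step size satisfies $\eta\le1/64$ and

$$
\eta\lambda(\Lambda+\kappa^2\lambda)\le\eta\lambda^2(1+\kappa+\kappa^2)\le\tfrac14.\tag{7}
$$

Indeed, the middle expression is at most $1/16$ in part (i), and at most $(1+\kappa+\kappa^2)/16\le127/576$ in part (ii).

**Lemma 1** (Comparison). *For all $w,w'$ and all $\alpha,\alpha'\in A$, the following hold.*

*(a) Each block of $\hat g_t-g_t$ has norm at most $\tau$, and each block of $\nabla\mathcal L-\nabla\Psi$ has norm at most $r$.*

*(b) $|P(w,\alpha)-P(w',\alpha')|\le\lambda\|w-w'\|+q|\alpha-\alpha'|$.*

*(c) $|\bar\alpha(w)-\bar\alpha(w')|\le\kappa\lambda\|w-w'\|$ and $|\bar\alpha(w)-\alpha^*(w)|\le\kappa r$.*

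*(d) $\|\nabla_w\mathcal L(w,\alpha)-G(w')\|\le\lambda|\alpha-\bar\alpha(w)|+\lambda\Lambda\|w-w'\|+(\Lambda+1)r$.*

*Proof.* Strong concavity and the optimality of $x_i^*=x_i^*(w,\alpha)$ give, for every $x\in\mathcal X_i$,

$$
\|x-x_i^*\|^2\le\kappa\big\langle\nabla_xf_i(w,\alpha,x),\,x_i^*-x\big\rangle.\tag{8}
$$

(a) By (4) and (8), $\|\hat x_i-x_i^*\|\le\tau$. Also $\|x_i^*-x_i^0\|\le\sqrt\Delta/2$. Now apply (2) and Assumption 1.

(b) Each block of $\nabla\Psi$ is $\lambda$-Lipschitz for the distance $\|w-w'\|+|\alpha-\alpha'|$. In part (i) this is Assumption 1. In part (ii), take $x=x_i^*(w',\alpha')$ in (8) and use $\langle\nabla_xf_i(w',\alpha',x),x_i^*-x\rangle\le0$. This shows that $x_i^*$ is $\kappa$-Lipschitz for that distance, and the claim follows from (2).

Next, $\Psi(w,\alpha)+\alpha^2/2$ is convex in $\alpha$, being a maximum of convex functions in part (ii). Its derivative is $P$. Together with strong concavity of $\Psi$, this puts the difference quotients of $P(w,\cdot)$ in $[0,q]$, and (b) follows.

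(c) Optimality gives $\bar\alpha=\Pi P(w,\bar\alpha)$ and $\alpha^*=\Pi(\alpha^*+\partial_\alpha\mathcal L(w,\alpha^*))$. Since $\Pi$ is nonexpansive, (a) and (b) yield

$$
|\bar\alpha(w)-\bar\alpha(w')|\le q|\bar\alpha(w)-\bar\alpha(w')|+\lambda\|w-w'\|,\qquad
|\bar\alpha-\alpha^*|\le q|\bar\alpha-\alpha^*|+r.
$$

Rearrange, using $1-q=1/\kappa$.

(d) Replacing $\mathcal L$ by $\Psi$ at both points bounds the left side by $2r+\lambda\|w-w'\|+\lambda|\alpha-\alpha^*(w')|$. By (c),

$$
|\alpha-\alpha^*(w')|\le|\alpha-\bar\alpha(w)|+\kappa\lambda\|w-w'\|+\kappa r. \qquad ∎
$$

**Lemma 2** (Descent at the new point). *For any $w$ and $v$, the point $w'=w-\eta v$ satisfies*

$$
\|G(w')\|^2+(1-\eta)\|v\|^2\le\frac2\eta\big(\Phi(w)-\Phi(w')\big)+\|v-G(w')\|^2 .
$$

*Proof.* Freeze $\alpha$ and $X$ at their optimal values for $w'$. The resulting function $F(\cdot,\alpha,X)$ is $1$-smooth and lies below $\Phi$. At $w'$ it has value $\Phi(w')$ and gradient $G(w')$. Hence

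$$
\Phi(w)\ge\Phi(w')+\eta\langle G(w'),v\rangle-\tfrac12\eta^2\|v\|^2 .
$$

Substitute $2\langle G(w'),v\rangle=\|G(w')\|^2+\|v\|^2-\|v-G(w')\|^2$. ∎

For $T\ge1$ and a random sequence $z=(z_t)$, define the $L^2$ norm

$$
\|z\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|z_t\|^2\Big)^{1/2}.
$$

All such norms below are finite, because each iterate is bounded, by induction on $t$.

**Lemma 3** (Tracking). *Let $e_t=\alpha_t-\bar\alpha(w_t)$ and $u=(s^2+D^2/T)^{1/2}$. Then*

$$
\|e\|_T\le\sqrt\kappa\,u+\kappa C,\qquad\text{where } C=\tau+r+\kappa\lambda\eta\|v\|_T .
$$

*Proof.* Put

$$
z_t=P(w_t,\alpha_t)-P(w_t,\bar\alpha(w_t))+\big(g_t^\alpha-\partial_\alpha\mathcal L(w_t,\alpha_t)\big).
$$

The last bracket has conditional mean zero, so Lemma 1(b) gives $\mathbb Ez_t^2\le q^2\mathbb Ee_t^2+s^2$. Compare the update (3) with $\bar\alpha(w_t)=\Pi P(w_t,\bar\alpha(w_t))$. By Lemma 1(a) and (c),

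$$
|e_{t+1}|\le|z_t|+\tau+r+\kappa\lambda\eta\|v_t\|.
$$

Since $|e_0|\le D$, the triangle inequality for $\|\cdot\|_T$ gives

$$
\|e\|_T\le\big(q^2\|e\|_T^2+u^2\big)^{1/2}+C .
$$

We may assume that $\|e\|_T\ge\sqrt\kappa\,u$. The square root is then at most $q\|e\|_T+u/\sqrt\kappa$, as one sees by squaring and using $2q+1/\kappa\ge1$. Rearranging proves the lemma. ∎

### A.3 Proof of Theorem 1

**The iterates $w_1,\dots,w_T$.** Let $T\ge1$ and $V=\|v\|_T$. By Lemma 1(a) and (d),

$$
\|v_t-G(w_{t+1})\|\le\|g_t^w-\nabla_w\mathcal L(w_t,\alpha_t)\|+\tau+\lambda|e_t|+\lambda\Lambda\eta\|v_t\|+(\Lambda+1)r .
$$

Take $\|\cdot\|_T$ and insert Lemma 3. The coefficient of $V$ is the left side of (7), so

$$
\big\|(v_t-G(w_{t+1}))_t\big\|_T\le B+\tfrac14V,\qquad B=s+\lambda\sqrt\kappa\,u+\Lambda\tau+2\Lambda r .
$$

Now sum Lemma 2 over $t=0,\dots,T-1$, and use $(B+V/4)^2\le\frac98B^2+\frac9{16}V^2$. Since $1-\eta\ge\frac9{16}$, the terms in $V^2$ can be dropped, leaving

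$$
\sum_{t=1}^T\mathbb E\|G(w_t)\|^2\le\frac{2\Delta_\Phi}\eta+\frac98TB^2.\tag{9}
$$

**The initial point.** Apply Lemma 2 with $w=w_0$ and $v=G(w_0)$. Lemma 1(c), Lemma 1(d) with $\alpha=\alpha^*(w_0)$, and (7) give $\|v-G(w')\|\le2\Lambda r+\frac14\|v\|$. Therefore

$$
(1-\eta)\|v\|^2\le\frac{2\Delta_\Phi}\eta+\frac43(2\Lambda r)^2+\frac14\|v\|^2 .
$$

Since $1-\eta-\frac14\ge\frac23$, we obtain

$$
\|G(w_0)\|^2\le\frac{3\Delta_\Phi}\eta+8\Lambda^2r^2.\tag{10}
$$

This already proves the theorem for $T=0$.

**The constants.** By the Cauchy–Schwarz inequality,

$$
B^2\le c\,\big(13\kappa s^2+13\kappa u^2+24\kappa^3\tau^2+8\Lambda^2r^2\big),\qquad
c=\frac1{13\kappa}+\frac{\lambda^2}{13}+\frac{\Lambda^2}{24\kappa^3}+\frac12\mathbb 1_{[r>0]} .
$$

In part (i), $\lambda=1$ and $\Lambda\le2\kappa$, so $c\le\frac2{13}+\frac16+\frac12<\frac89$. In part (ii), $\lambda\le\frac{13}6$ and $\Lambda\le\frac{19}6\kappa$, so $c\le\frac{205}{468}+\frac{361}{864}<\frac89$. In both parts,

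$$
\tfrac98B^2\le\frac{13\kappa D^2}T+\frac{26\kappa\sigma^2}M+24\kappa^4\delta+8\Lambda^2r^2 .
$$

Add (9) and (10), and divide by $T+1$. The term $8\Lambda^2r^2$ equals $2(\kappa+1)^2\Delta$ in part (i) and vanishes in part (ii). This proves both parts. ∎

### A.4 Proof of Corollary 1

We have $5/\eta_w=80(\kappa+1)^2L\le360\kappa^2L$ and $24\kappa^4L\delta\le h_\delta$. This settles the case covered by Theorem 1(ii). If $\kappa\ge2$, then

$$
2(\kappa+1)^2\le\tfrac98\kappa^4\le\tfrac{384}{253}\kappa^4,
$$

so (5) implies (6). By Proposition 1, this case includes the AdAUC objective. ∎
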